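# The Original Prioritized Sweeping Is Quasi-Polynomial for Prediction and Exponential for Optimistic Control

Claude

*Autonomous unpublished manuscript*

**Abstract**

The prioritized-sweeping algorithm (PS) of Moore and Atkeson is known to converge to the optimal value function. We study its rate in two standard settings, prediction and control from optimistic initial values. In both, value iteration and prioritization by exact Bellman errors need polynomially many backups. We prove that PS does not. For prediction, let $\Lambda=\ln(1/\varepsilon)/(1-\gamma)$. For fixed discount $\gamma\ge1/2$ and fixed small accuracy $\varepsilon$, the worst-case number of backups on $n$ states is $n^{\log_2\Lambda\pm O(1)}$. For accuracy $1/n$ it is $n^{\Theta(\log\log n)}$ at fixed discount, and $n^{\Theta(\log n)}$ at horizon $n^{1/3}$. For control, we construct two-action problems on which PS, started from the constant optimistic value function, needs $2^{\Omega(n^{1/4}\log n)}$ backups to reach accuracy $1/4$. The lower bounds hold for every tie-breaking rule.

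**Keywords:** prioritized sweeping, convergence rate, asynchronous dynamic programming, lower bounds, Markov decision process.

## 1 Introduction

Prioritized sweeping (Moore & Atkeson, 1993) was designed to obtain the accuracy of dynamic programming with far less computation. Each state remembers the largest probability-weighted change that it has seen among its successors, and the state with the largest such record is backed up next. We call this algorithm PS. We call the variant that uses absolute Bellman errors as priorities GenPS (Andre, Friedman, & Parr, 1998).

Li and Littman (2008) proved that both algorithms converge, and proposed them as planners inside provably efficient learners such as Rmax (Brafman & Tennenholtz, 2002). They left the rate open. Without control, GenPS is the Gauss–Southwell method, for which a geometric rate follows from a weighted $\ell_1$ norm of the residual (Frommer & Szyld, 2022, Theorem 4). That argument needs priorities comparable to Bellman errors, and PS does not maintain such priorities. Van Seijen and Sutton (2013) compare PS with other implementations experimentally. We know of no earlier determination of its worst-case rate.

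We obtain three results.

1. **Prediction.** PS is quasi-polynomial on every Markov chain (Theorem 1).
2. **A matching lower bound.** This behavior already occurs on acyclic chains with one reward and zero initial values (Theorem 2). Up to an additive constant in the exponent, each doubling of the horizon costs a factor of $n$.
3. **Control.** With two actions and optimistic initial values, the number of backups can be exponential in a power of $n$ (Theorem 3).

In both lower bounds, every value moves monotonically toward its limit, and GenPS is polynomial on the same instance. The delay comes entirely from the way PS estimates Bellman errors. Like the lower bounds for policy iteration (Melekopoglou & Condon, 1994; Fearnley, 2010; Zhong & Ye, 2026), our control example makes an algorithm run a counter. Here the counter must be driven by single monotone backups while a constant error remains.

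Section 2 fixes notation and isolates the difficulty. Section 3 treats uncontrolled problems, and Section 4 treats controlled ones. Section 5 discusses the consequences for reinforcement learning.

## 2 Preliminaries

Let $M=\langle S,A,T,R,\gamma\rangle$ be a Markov decision process (MDP) with $n$ states, rewards in $[0,1]$, and discount $1/2\le\gamma<1$. Its horizon is $\Gamma=1/(1-\gamma)$ and its optimal value function is $V^*$. The Bellman error of $V$ at $s$ is
$$E(s;V)=\max_{a\in A}\Big[R(s,a)+\gamma\sum_{s'}T(s'|s,a)V(s')\Big]-V(s).$$
We use the standard inequality $\|V-V^*\|_\infty\le\Gamma\|E(\cdot;V)\|_\infty$. An MDP with one action is *uncontrolled*, and we write $P$ for its transition matrix.

### 2.1 Prioritized-Sweeping Algorithms

We follow the formulation of Li and Littman (2008). The algorithm keeps values $V_t$ and priorities $H_t$, and we abbreviate $E_t=E(\cdot;V_t)$. Step $t$ selects a state $s_t$ maximizing $H_t$ and *backs it up*, adding $E_t(s_t)$ to its value. We say that this step sends to each state $s$ the *token*
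$$\tau_t(s)=|E_t(s_t)|\,\max_{a}T(s_t|s,a).$$
GenPS uses $H_t=|E_t|$. PS uses
$$H_{t+1}(s)=\max\big\{\mathbb I(s\ne s_t)H_t(s),\ \tau_t(s)\big\}.\tag{1}$$
The initial priorities are *exact* if $H_1=|E_1|$. Appendix B discusses other choices in the lower bounds.

Let $N(\varepsilon)$ be the number of backups performed before $\|V_t-V^*\|_\infty\le\varepsilon$ first holds, and let
$$\Lambda=\Gamma\ln(1/\varepsilon).$$
For $\varepsilon\le1/\Gamma$ and $V_1\in[0,\Gamma]^S$, value iteration needs $O(n\Lambda)$ backups.

### 2.2 Is Prioritized Sweeping Efficient?

The definition of the Bellman error gives
$$|E_{t+1}(s)|\le\mathbb I(s\ne s_t)|E_t(s)|+\gamma\tau_t(s).\tag{2}$$
This suggests replacing the maximum in Eqn. 1 by a sum:
$$H_{t+1}(s)=\mathbb I(s\ne s_t)H_t(s)+\tau_t(s).\tag{3}$$
Accumulated estimates of this kind appear in Andre et al. (1998) and, for belief propagation, in Sutton and McCallum (2007). The following elementary observation is our baseline.

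**Proposition 1.** *Suppose that $M$ is uncontrolled, or $E_1\ge0$, or $E_1\le0$. Then GenPS, and also Eqn. 3 with $H_1\ge|E_1|$, satisfy*
$$N(\varepsilon)\le\big(n+2n|A|\Gamma\big)\big\lceil\log_2(\Gamma\|E_1\|_\infty/\varepsilon)\big\rceil\qquad\text{for }0<\varepsilon<\Gamma\|E_1\|_\infty .$$

*Proof.* Take a finite window of steps that starts with maximum absolute Bellman error $e>0$. Let $D(s)$ be the total absolute change of $V(s)$ in the window. We claim that $D\le\Gamma e$. Without control, summing Eqn. 2 gives $D\le e+\gamma PD$. In the other two cases, backups preserve the sign of the errors, so values move monotonically and never cross $V^*$. The claim follows in each case.

Under GenPS, the priorities at which $s$ is selected sum to $D(s)$. Under Eqn. 3, if we omit the first selection, they sum to at most $\sum_t\tau_t(s)\le|A|\Gamma e$. So at most $n+2n|A|\Gamma$ steps have top priority above $e/2$. Both rules maintain $H_t\ge|E_t|$, by Eqn. 2. Hence the maximum error halves within that many backups, and we repeat the argument. □

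The proof fails for PS because its priorities can be much smaller than the errors.

**Example 1.** *Let $s$ have $K$ equally likely successors, and suppose that its error and priority are zero. If each successor's value rises by $1$, the error of $s$ becomes $\gamma$ and its priority becomes $1/K$. If each rise is made in $k$ equal steps, the error is the same and the priority is $1/(kK)$.*

Thus small steps allow a large error to be stored at low priority. Conversely, a stored error can be released in pieces, which produces still smaller steps. The rate of PS depends on how often this cycle can be repeated.

## 3 Convergence Rate of PS in Uncontrolled MDPs

We first prove a lemma about arbitrary runs of PS, then deduce the upper bound, and finally construct a matching example.

### 3.1 A General Covering Lemma

Fix an uncontrolled MDP, an infinite run of PS with $V_1\in[0,\Gamma]^S$, and a state $s^\circ$. Note that $|E_1|\le\Gamma$. Like Frommer and Szyld (2022), we measure errors in a weighted $\ell_1$ norm. Let $\nu$ be the average of the uniform distribution and the point mass at $s^\circ$, and define
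$$\beta=1-\frac1{2\Gamma},\qquad w=\frac1{2\Gamma^2}\sum_{i\ge0}(\gamma/\beta)^i\,\nu P^i .$$
Since $1-\gamma/\beta\ge1/(2\Gamma)$, the row vector $w$ satisfies
$$\sum_sw(s)\le\frac1\Gamma,\qquad w(s)\ge\frac1{4n\Gamma^2},\qquad\gamma\,wP\le\beta w.\tag{4}$$

We represent the errors by a random *particle*. The run itself stays fixed. The particle starts at $s$ with probability $w(s)|E_1(s)|$ and is otherwise dead. If it is at $s_t$ at step $t$, it *uses* that step: it *hops* to $u$ with probability $\gamma w(u)P(u,s_t)/w(s_t)$, and dies with the remaining probability. At other steps it stays where it is.

We maintain the identity
$$\Pr[\text{the particle is at }s\text{ just before step }t]=w(s)|E_t(s)|.\tag{5}$$
Indeed, by Eqn. 2, the move just described leaves probability at least $w(s)|E_{t+1}(s)|$ at each $s$. We restore equality by killing a particle at $s$ with a suitable probability that depends only on $s$ and $t$.

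The particle has three useful properties.

- **(P1)** It makes at least $i$ hops with probability at most $\beta^i$, by Eqn. 4. Its expected number of hops is therefore at most $2\Gamma$.
- **(P2)** It hops to $u$ at step $t$ with probability $\gamma w(u)\tau_t(u)$. We call $\tau_t(u)$ the token of this hop. In particular, the probability of a hop with token at most $\theta$ at a given step is at most $\theta$.
- **(P3)** $|V_t(s^\circ)-V^*(s^\circ)|\le4\Gamma^2\Pr[\text{the particle is alive just before step }t]$. This follows from Eqn. 5 and $V^*-V_t=\sum_i\gamma^iP^iE_t$.

Call step $t$ *$\theta$-busy* if $H_t(s_t)>\theta$, and *$\theta$-quiet* otherwise. A priority cannot decrease until its state is backed up. Hence:

- **(P4)** If the particle has hopped and is alive just before a $\theta$-quiet step, then its latest hop had token at most $\theta$.

**Lemma 1.** *For $0<\theta\le1$, the set $B_\theta$ of $\theta$-busy steps has size at most $17n\Gamma^3/\theta$.*

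*Proof.* By (P2) and Eqn. 4, each token larger than $\theta$ contributes at least $\theta/(8n\Gamma^2)$ to the expected number of hops. By (P1), there are at most $16n\Gamma^3/\theta$ such tokens. A busy step is either the first backup of its state, or can be charged to such a token received by that state at or after its previous backup. No token is charged twice. □

Let $t_1<t_2<\cdots$ be the steps that the particle uses.

**Lemma 2.** *Let $0<\delta\le1$ and $Q=20n\Gamma^3/\delta$. For every finite nonempty set $X$ of steps and every $j\ge0$, there is a deterministic set $F_j(X)$ of at most $Q^j|X|$ steps such that the following holds with probability at least $1-(2^j-1)\delta$: whenever $t_i\in X$, all of $t_i,\dots,t_{i+2^j-1}$ that exist belong to $F_j(X)$.*

The idea is that a particle confined to few steps is unlikely to ride a small token. It must therefore make many hops before it can wait through a quiet step. After waiting, it restarts from one of only $n$ possible backups, and the same reasoning applies again. This doubles the number of hops covered, at a polynomial cost.

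*Proof.* Take $F_0(X)=X$. Assume the lemma for $j$, and put $\theta=\delta/(Q^j|X|)$. For $t\in X$, let $q(t)$ be the first $\theta$-quiet step after $t$, which exists by Lemma 1. Let $X'$ contain, for each $t\in X$ and each state, the first backup of that state at or after $q(t)$, if there is one. Then $1\le|X'|\le n|X|$. Set
$$F_{j+1}(X)=X\cup B_\theta\cup F_j(X').$$
Its size is at most $|X|+17n\Gamma^3Q^j|X|/\delta+nQ^j|X|\le Q^{j+1}|X|$.

We discard three events: failure of the inductive statement for $X$, its failure for $X'$, and a hop with token at most $\theta$ at a step of $F_j(X)$. By (P2), their total probability is at most $2(2^j-1)\delta+\delta=(2^{j+1}-1)\delta$.

Suppose that $t_i\in X$, and let $q=q(t_i)$. All steps strictly between $t_i$ and $q$ lie in $B_\theta$. So we are done unless the particle uses a step at or after $q$. Let $t_{i'}$ be the first such step.

The particle waits at one state from step $t_{i'-1}<q$ until that state's next backup. Hence $t_{i'}\in X'$. By (P4), the hop at $t_{i'-1}$ has token at most $\theta$, so $t_{i'-1}\notin F_j(X)$. The inductive statement for $X$ then gives $i'-1\ge i+2^j$.

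Now $t_i,\dots,t_{i'-1}$ lie in $X\cup B_\theta$, and those of $t_{i'},\dots,t_{i'+2^j-1}$ that exist lie in $F_j(X')$. This covers all the required indices. □

### 3.2 The Upper Bound

**Theorem 1.** *Let $M$ be uncontrolled, let $V_1\in[0,\Gamma]^S$, and suppose that $H_1\ge|E_1|/C$ for some $C\ge1$. For $0<\varepsilon\le1/(2\Gamma)$, every run of PS satisfies*
$$N(\varepsilon)\le C\,\big(n/\varepsilon^{12}\big)^{\log_2\Lambda+6}.$$

*Proof.* Let $J=\lceil\log_2\Lambda\rceil+3$, so that $8\Lambda\le2^J<16\Lambda$. Apply Lemma 2 with $\delta=\varepsilon^4/2^J$ to the set $X$ of steps at which some state is backed up for the first time. Then $|X|\le n$, and $t_1\in X$ whenever $t_1$ exists.

Put $\theta=\delta/(CnQ^J)$, and let $q$ be the first $\theta$-quiet step. This step does not depend on $s^\circ$, and Lemma 1 gives $q-1\le CnQ^{J+1}$. There are three ways for the particle to be alive just before step $q$.

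1. It has not hopped. Then its state $s$ has not been backed up, so $|E_1(s)|\le CH_1(s)\le C\theta$. This has probability at most $C\theta\le\varepsilon^4$.
2. It has hopped at least $2^J$ times. This has probability at most $\beta^{8\Lambda}\le\varepsilon^4$.
3. It has hopped, but fewer than $2^J$ times. Unless the event of Lemma 2 fails, its latest hop was at a step of $F_J(X)$. By (P4), that hop had token at most $\theta$. This case has probability at most $(2^J-1)\delta+nQ^J\theta\le\varepsilon^4$.

By (P3), $|V_q(s^\circ)-V^*(s^\circ)|\le12\Gamma^2\varepsilon^4\le3\varepsilon^2\le\varepsilon$ for every $s^\circ$. Finally, $\varepsilon\le1/(2\Gamma)\le1/4$ gives
$$Q\le320n\Gamma^4\ln(1/\varepsilon)/\varepsilon^4\le20n/\varepsilon^9\le n/\varepsilon^{12},$$
and $J+2\le\log_2\Lambda+6$. □

### 3.3 A Matching Lower Bound

The doubling in Lemma 2 can really occur. Fix an integer $k\ge2$. We construct modules $G_j$ that turn one change in the value of an external *input* state into $k^j$ changes at an *output* state. All rewards in a module are zero. A state *reads* a set of states if it moves to a uniformly random member of the set.

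The module $G_0$ is one state that reads the input. For $j\ge1$, the module $G_j$ has five parts:

1. a module $G'$ of type $G_{j-1}$, attached to the input;
2. $K_j$ *copies*, each reading the output of $G'$;
3. $k$ *stores*, each reading all the copies;
4. a *mixer*, reading all the stores;
5. a module $G''$ of type $G_{j-1}$, whose input is the mixer and whose output is the output of $G_j$.

Every path from the output to the input has length $d_j=2d_{j-1}+3=2^{j+2}-3$. Define
$$\eta_j=\frac{\gamma^{d_j}}{k^j},\qquad\alpha_j=\frac{\eta_j}{\eta_{j-1}}=\frac{\gamma^{d_{j-1}+3}}k,\qquad\theta_0=\gamma,\qquad\theta_j=\frac{\gamma\eta_{j-1}}{K_j}.$$
We take $K_j$ to be the least positive integer for which
$$\theta_j<\alpha_j\theta_{j-1}.\tag{6}$$
Since $\theta_0=\eta_0$, this implies $\theta_j<\eta_j$ for $j\ge1$. Explicitly, Eqn. 6 says that $K_1>k\gamma^{-3}$, and that $K_j>K_{j-1}\gamma^{-2^j}$ for $j\ge2$. By induction,
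$$k<K_1<\dots<K_j\le(k+j)\gamma^{-2^{j+1}}.\tag{7}$$

A module is *at rest* if all its Bellman errors and priorities are zero.

**Lemma 3.** *Suppose that $G_j$ is at rest, and that a backup raises its input by $x>0$. Run PS on $G_j$ with the input held fixed and with any tie-breaking. Then:*

*(a) the module returns to rest, and until then its top priority is at least $x\theta_j$;*

*(b) in the meantime, its output is backed up exactly $k^j$ times, rising by $x\eta_j$ each time;*

*(c) immediately after each of these backups, all priorities in the module are below $x\eta_j$.*

*Proof.* The case $j=0$ is immediate. For $j\ge1$, note that while the input of a submodule is fixed, the backups made inside it form a run of PS on that submodule. So the inductive hypothesis applies to them.

*Filling the stores.* Each output backup of $G'$ gives the copies priority $x\eta_{j-1}$. This exceeds $x\theta_j$ and, by (c), every priority in $G'$. So all the copies are backed up next. Each rises by $\gamma x\eta_{j-1}$ and sends the token $x\theta_j$ to every store. Thus the stores' priorities stay at $x\theta_j<x\theta_{j-1}$. By (a), no store is backed up until $G'$ and the copies are at rest. At that time each store has Bellman error $x\gamma^{d_{j-1}+2}$.

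*Emptying the stores.* One store is backed up. The mixer receives priority $x\alpha_j/\gamma>x\theta_j$, is backed up next, and rises by $x\alpha_j$. Until $G''$ returns to rest, its top priority is at least $x\alpha_j\theta_{j-1}>x\theta_j$, so the remaining stores wait. Meanwhile the output rises $k^{j-1}$ times, by $x\alpha_j\eta_{j-1}=x\eta_j$ each time.

This repeats once for each store, which proves (a) and (b). Part (c) follows from (c) for $G''$ and from $\theta_j<\eta_j$. □

**Theorem 2.** *Let $\varepsilon\le1/4$, $\Lambda\ge32$, and $n\ge\Lambda^2\varepsilon^{-1/4}$. There is an $n$-state uncontrolled MDP, acyclic apart from absorbing states and with one nonzero reward, on which every run of PS from $V_1=0$ with exact initial priorities satisfies*
$$N(\varepsilon)\ge\frac12\Big(\frac{n\varepsilon^{1/4}}\Lambda\Big)^{\lfloor\log_2\Lambda\rfloor-4}.$$

*Proof.* Take $j=\lfloor\log_2\Lambda\rfloor-4$ and $k=\lceil n\varepsilon^{1/4}/\Lambda\rceil\ge j$. Attach $G_j$ to an input state that earns reward $1$ and then enters an absorbing state with reward $0$. Since $\gamma\ge e^{-2/\Gamma}$ and $2^{j+2}\le\Lambda/4$, we have $\gamma^{2^{j+2}}\ge\sqrt\varepsilon$.

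The module sizes satisfy $|G_i|=2|G_{i-1}|+K_i+k+1$. By Eqn. 7, the total number of states is at most
$$2^{j+2}K_j\le\tfrac14\Lambda(k+j)\varepsilon^{-1/4}\le n .$$
We pad with isolated absorbing states of reward $0$.

PS first backs up the input, which rises by $1$, and Lemma 3 applies. The optimal value of the output is $\gamma^{d_j}\ge\sqrt\varepsilon\ge2\varepsilon$. It is reached in $k^j$ equal increments, so at least half of them are needed. □

**Corollary 1.** *Consider the worst case of $N(\varepsilon)$ over $n$-state uncontrolled MDPs, with $V_1\in[0,\Gamma]^S$ and exact initial priorities.*

*(a) For fixed $\gamma$ and $\varepsilon\le1/(2\Gamma)$ with $\Lambda\ge32$, it is $\Omega(n^{\log_2\Lambda-5})$ and $O(n^{\log_2\Lambda+6})$.*

*(b) For $\varepsilon=1/n$ and $2\le\Gamma\le n^{1/3}$, it is $n^{\Theta(\log\Gamma+\log\log n)}$.*

In particular, PS admits no bound polynomial in $n$ and $1/\varepsilon$, even when $\gamma=1/2$.

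## 4 Convergence Rate of PS in Controlled MDPs

In Section 3, each refinement of the steps doubled the length of the paths. Control removes this cost. With a choice of actions, one finely moving state can refill the stores at all scales at once.

**Theorem 3.** *Let $k\ge8$ be a power of two and let $\gamma=1-1/(2k^3)$. There is a two-action MDP with at most $k^4$ states on which every run of PS from $V_1\equiv\Gamma$ with exact initial priorities satisfies*
$$N(1/4)\ge\tfrac12k^{k/2}.$$
*Its rewards and transition probabilities are rationals with $O(k\log k)$ bits.*

With $n=k^4$, the bound is $\frac12n^{n^{1/4}/8}$. Since $E_1\le0$, Proposition 1 shows that GenPS needs only $O(n^{7/4}\log n)$ backups on the same instance.

### 4.1 Removing the Discount

We work with an undiscounted *network*. Each state $s$ has one or two *forms*
$$f(U)=\text{constant}+\sum_{s'}\lambda_f(s')U(s'),\qquad\lambda_f\ge0 .$$
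A backup sets $U(s)$ to the minimum of its forms, and a state has zero error if it already equals that minimum. The next lemma combines the similarity transformation of Veinott (1969) with potential-based shaping (Ng, Harada, & Russell, 1999).

**Lemma 4.** *Suppose that initial values $U_1$ and weights $\mu(s)\in[1,2]$ satisfy, for every form $f$ of every state $s$,*
$$0\le f(U_1)-U_1(s)\le1,\qquad\sum_{s'}\lambda_f(s')\mu(s')\le\gamma\mu(s).\tag{8}$$
*Then there is a two-action MDP, with one additional state, whose backups correspond to network backups under*
$$V(s)=\Gamma-\big(U(s)-U_1(s)\big)/\mu(s).$$
*A change of size $\Delta$ in $U(s')$ sends to $s$ the token $\Delta\max_f\lambda_f(s')/(\gamma\mu(s))$, where $f$ ranges over the forms of $s$.*

*Proof.* Make each form an action, duplicating it if $s$ has only one form. Set
$$R(s,f)=1-\frac{f(U_1)-U_1(s)}{\mu(s)},\qquad T(s'|s,f)=\frac{\lambda_f(s')\mu(s')}{\gamma\mu(s)} .$$
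Send the remaining probability to an absorbing state with reward $1$ and value $\Gamma$. Since $1+\gamma\Gamma=\Gamma$, the one-step value of action $f$ is $\Gamma-(f(U)-U_1(s))/\mu(s)$. Both claims follow. □

For the rest of this section we multiply all tokens and priorities by $\gamma$. This does not affect the run.

### 4.2 The Construction

Let $J=k/2$ and $L_j=k^{-j}$. We identify each state with its value $U$. The network consists of a *source* $\sigma$, whose only form is the constant $1$, and of stages $m=0,\dots,J$.

Stage $m$ has an output $z^m$ and $8k$ *copies*, each with the single form $z^m$. We write $Y^m$ for the average of these copies. Stage $0$ consists only of its copies, with $z^0=\sigma$. Stage $m$ will move $z^m$ from $0$ to $1$ in $k^m$ equal steps.

Stage $m\ge1$ has levels $1,\dots,m$, and we omit its superscript on the states below. The digits $a,c$ range over $\{0,\dots,k-1\}$, and $r=ka+c$. Level $1$ consists of the states
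$$u_{1,c}\leftarrow cL_1+(1-p)Y^{m-1}+p\,\sigma .$$
Each level $j\ge2$ consists of the states
$$\begin{aligned}
b_{j,r}&\leftarrow\min\big\{k^2L_j+Y^m,\ \ rL_j+(1-p)Y^{m-1}+p\,(u_{j-1,a}-aL_{j-1})\big\},\\
x_{j,r}&\leftarrow\big(1-\tfrac1k\big)\big(u_{j-1,(a+1)\bmod k}-L_{j-1}+cL_j\big)+\tfrac1k\,b_{j,r},\\
u_{j,c}&\leftarrow\min_a x_{j,ka+c}.
\end{aligned}$$
The output is $z^m\leftarrow\min_cu_{m,c}$. Each minimum of $k$ terms is implemented by a complete binary tree, in which the two forms of an internal state are its children.

We call the states $u_{1,c}$ and $b_{j,r}$ *latches*. All other states of a stage are *gates*. The gates depend acyclically on the latches of their own stage.

A latch $s$ in stage $m$, with level $j$ and last digit $c$, has the *armed priority*
$$\pi(s)=\frac{L_m}8\Big(1+\frac{jk-c}{k^2}\Big)\in\Big(\frac{L_m}8,\frac{L_m}4\Big).\tag{9}$$
This ordering favors earlier stages, then deeper levels, then smaller digits. The coefficient $p\in(0,1)$ in the form of $s$ is $\mu(s)\pi(s)$ at level $1$, and $\mu(s)\pi(s)/(kL_{j-1})$ at level $j\ge2$. Thus a rise of $1$ in $\sigma$, or of $kL_{j-1}$ in $u_{j-1,a}$, respectively, sends $s$ exactly the token $\pi(s)$. The weights $\mu$, which do not depend on $p$, are given in Appendix A.

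Stage $m$ will traverse the complete $k$-ary tree of depth $m$ in preorder. Its nodes at depth $j$ are $(j,i)$ for $0\le i<k^j$, numbered from left to right, and its root counts as already visited. The latch of node $(1,i)$ is $u_{1,i}$. For $j\ge2$, the latch of node $(j,i)$ is $b_{j,\,i\bmod k^2}$.

Let $I_j$ be the number of visited nodes at depth $j$. Every prefix of the traversal satisfies
$$k(I_{j-1}-1)\le I_j\le kI_{j-1}\qquad(2\le j\le m).\tag{10}$$
Let $[i]_{r,q}$ denote the least integer that is at least $i$ and congruent to $r$ modulo $q$, and abbreviate $[i]_c=[i]_{c,k}$. The stage is *in position $I$* if its gates have zero error and
$$u_{1,c}=L_1[I_1]_c,\qquad b_{j,r}=L_j[I_j]_{r,k^2}.$$

**Lemma 5.** *Suppose that stage $m$ is in a position $I$ satisfying Eqn. 10. Then each $x_{j,r}$ is an integer multiple of $L_j$, and*
$$u_{j,c}=L_j[I_j]_c,\qquad z^m=L_mI_m .$$

*Proof.* We use induction on $j$, the case $j=1$ being the definition. Let $v=I_{j-1}-1$, and write $[I_j]_c=kq+c$. By Eqn. 10, $q\in\{v,v+1\}$. We have
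$$u_{j-1,(a+1)\bmod k}-L_{j-1}=L_{j-1}[v]_a,\qquad b_{j,ka+c}=L_j\big(k[q]_a+c\big).$$
Therefore
$$x_{j,ka+c}=L_j\big(c+(k-1)[v]_a+[q]_a\big).\tag{11}$$
For $a\equiv q\pmod k$, this equals $L_j(kq+c)$. It could be smaller only if $[v]_a<q$, that is, if $q=v+1$ and $a\equiv v$. In that case $(k-1)v+(v+k)=kq$, so the value is the same. Hence the minimum is $L_j[I_j]_c$. Finally, $\min_c[I_m]_c=I_m$. □

The initial vector $U_1$ is zero at $\sigma$ and in stage $0$, and puts every other stage in position $0$. Substitution shows that every state except $\sigma$ has zero error. Appendix A verifies Eqn. 8.

The coefficients of every form except that of $\sigma$ sum to one. Hence $U_1+1$ is the fixed point of the network. For the same reason, a stage whose traversal is complete has values $U_1+1$.

### 4.3 The Run of PS

A node is *pending* if it is unvisited and its parent is visited. Pending nodes of equal depth are siblings, so distinct pending nodes have distinct latches. The next node in preorder is the leftmost of the deepest pending nodes.

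We call the run *clean at $(m,I)$* if three conditions hold.

1. The source and all earlier stages have values $U_1+1$, and all later stages have values $U_1$.
2. Stage $m$ is in position $I$.
3. The latches of its pending nodes, and the level-one latches of later stages, have their armed priorities. Every other latch of a stage $m'\ge m$ has priority at most $L_{m'}/8$.

**Lemma 6.** *Suppose that the run is clean at $(m,I)$ and that $(j,i)$ is the next node in preorder. Let $I'$ count that node as visited. Then the run becomes clean at $(m,I')$. On the way, the only values that change are those of the latch of $(j,i)$ and of gates in stage $m$, each at most once.*

*Proof.* *Selecting the latch.* Only latches of stages $m'\ge m$ can have nonzero error. Backing up any other state merely resets that state's priority to zero. After finitely many such backups, PS therefore selects the highest-priority latch of these stages. By Eqn. 9 and Condition 3, this is the latch of $(j,i)$. Its priority is reset to zero.

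*Its new value.* If $j=1$, the new value is $iL_1+1=L_1(i+k)$, as required in position $I'$. Suppose that $j\ge2$, and write $i=r+k^2h$ with $r=ka+c$. Exactly $ik^{m-j}$ leaves of the traversal have been visited, so $Y^m=iL_j$ by Lemma 5. The first form therefore equals $(i+k^2)L_j$.

For the second form, $I_{j-1}=a+kh+1$, so Lemma 5 gives
$$u_{j-1,a}-aL_{j-1}=(h+1)k^2L_j\le1=Y^{m-1}.$$
The second form is thus at least $rL_j+(h+1)k^2L_j=(i+k^2)L_j$. So the latch rises by $k^2L_j$, to its value in position $I'$.

*Propagation through the gates.* Put $c=i\bmod k$. We follow the changes for as long as no further latch of a stage $m'\ge m$ is backed up.

If $j\ge2$, the latch affects one leaf of one binary tree. This change travels along the path to the root $u_{j,c}$, altering each state at most once. By Lemma 5, $u_{j,c}$ rises by $kL_j$ in one backup. If $j=1$, that rise has already occurred.

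If $j<m$, the state $u_{j,c}$ affects exactly one leaf in each binary tree of level $j+1$. Again each state on the path from that leaf changes at most once. By Lemma 5 the roots do not change, because $I'_{j+1}=I_{j+1}$.

If $j=m$, the change travels along one path to $z^m$. This state rises by $L_m$, and then so does each copy.

All these changes are integer multiples of $L_m$. Internal tree states and copies read with coefficient one. A leaf $x$ sees a weighted change of $kL_j$ or $(k-1)L_j$. Since $\mu\le2$, every gate with nonzero error has priority at least $L_m/2$.

*Tokens sent to latches.* If $j<m$, the rise of $u_{j,c}$ gives the armed priorities to the latches $b_{j+1,kc+c'}$ for $0\le c'<k$. These are exactly the latches of the children of $(j,i)$. If $j=m$, the copies send tokens of at most $L_m/(8k)=L_{m+1}/8$ to latches of stages $m$ and $m+1$. No other latch receives a token.

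Thus the latches of stages $m'\ge m$ keep priorities below $L_m/4$, and none is selected until all gates have zero error. At that point all three conditions hold for $I'$. □

*Proof of Theorem 3.* PS first backs up $\sigma$. This arms all level-one latches and gives the copies of stage $0$ priority at least $1/2$. These copies are backed up next, and they send tokens of at most $L_1/8$ to the latches of stage $1$. The run is then clean at $(1,0)$.

By Lemma 6, PS carries out the traversal of stage $1$. A run that is clean at the end of stage $m<J$ is clean at $(m+1,0)$, so the same holds for every stage. In the last stage, $z^J$ rises from $0$ to $1$ in $k^J$ equal steps. Until half of them have been made, the value error at $z^J$ is
$$(1-z^J)/\mu(z^J)>1/4 .$$
The size of the MDP is bounded in Appendix A. □

## 5 Applications to Model-based Reinforcement Learning

- **PS as an internal planner.** Convergence is enough to preserve the sample complexity of a learner that plans to a prescribed accuracy, as Li and Littman (2008) observe. Theorem 3 shows that a call to PS can take exponential time from the optimistic values associated with Rmax. That example has exponentially small transition probabilities, so we do not claim that it arises as an empirical model. In Theorem 2, however, every nonzero probability is the reciprocal of an integer at most $n$. Replacing $R$ by $1-R$ and $V$ by $\Gamma-V$ makes that example optimistic too.

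- **Priority cutoffs.** Implementations usually discard priorities below a cutoff and stop when the queue is empty. Such a run agrees with a run of PS until it stops. In Theorem 3, the last stage begins at a priority below $k^{-k/2}$. With any larger cutoff, the algorithm stops with value error at least $1/2$. So no inverse-polynomial cutoff guarantees accuracy.

- **A repair.** Replacing Eqn. 1 by Eqn. 3 costs nothing extra per backup. By Proposition 1, it gives a polynomial rate for prediction and for monotone initializations. The reset of the selected state's priority matters: without it, convergence can fail (Li & Littman, 2008, Appendix B).

Two questions remain open. We do not know the best exponent of $n$ in Theorem 3. We also do not know whether control from zero initial values with nonnegative rewards can force exponential time; there our lower bound is the quasi-polynomial one of Theorem 2.

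## A Weights and Size of the Controlled Example

**The first condition of Eqn. 8.** At $\sigma$ the difference $f(U_1)-U_1(s)$ is $1$. Every other state initially equals the minimum of its forms, so it suffices to bound the gap between two forms.

- At $b_{j,r}$ the gap is $(k^2-r)L_j\le1$.
- By Eqn. 11, the leaves $x_{j,r}$ initially lie in $[0,k^2L_j]\subseteq[0,1]$, so all gaps in their trees are at most $1$.
- The leaves of the output tree are $u_{m,c}=cL_m\in[0,1]$.

**The second condition.** We construct integers $0\le g(s)\le k^3$ such that
$$g(s)\ge1+\sum_{s'}\lambda_f(s')g(s')\tag{12}$$
for every form $f$ of every $s\ne\sigma$, whatever the coefficients $p\in[0,1]$ are.

Let $\ell=\log_2k$. Set $g(\sigma)=0$, and set $g=1$ on the copies of stage $0$. In stage $m\ge1$, put $G=1+(m-1)k^2$ and
$$g(u_{j,c})=G+j(k+\ell+1),\qquad g(x_{j,r})=G+j(k+\ell+1)-\ell,\qquad g(b_{j,r})=G+k^2 .$$
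Let $g$ increase by one per layer toward the root of each binary tree, and by one more at the copies. Since $m\le k/2$ and $k\ge8$,
$$m(k+\ell+1)+\ell+2\le k^2 .$$
So all states of the stage other than the $b_{j,r}$ have $g\le G+k^2-1$, and all earlier states have $g\le G$. This proves Eqn. 12 at the latches. It holds with equality at internal tree states and copies. At a leaf,
$$1+\big(1-\tfrac1k\big)g(u_{j-1,\cdot})+\tfrac1k(G+k^2)\le g(u_{j-1,\cdot})+k+1=g(x_{j,r}).$$
The largest value of $g$ is $1+Jk^2\le k^3$.

Now put $\mu=1+g/k^3\in[1,2]$. For $s\ne\sigma$ the coefficients of each form sum to one, so Eqn. 12 gives
$$\sum_{s'}\lambda_f(s')\mu(s')\le\mu(s)-k^{-3}\le\gamma\mu(s).$$
At $\sigma$ the left side is zero.

**Size.** Each level has at most $3k^2$ states. Each stage has at most $9k$ further states in its output tree and copies. Including the source and the absorbing state, the total is at most
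$$\tfrac32k^2J(J+1)+9k(J+1)+2\le k^4 .$$
Every reward and probability is obtained by a bounded number of arithmetic operations on integers of size $k^{O(k)}$, and so has $O(k\log k)$ bits.

## B Other Initial Priority Values

The convergence theorem of Li and Littman (2008) assumes strictly positive initial priorities. In both of our examples, the top priority stays above a positive constant until $V^*$ is reached: it is at least $\theta_j$ in Theorem 2 and at least $L_J/8$ in Theorem 3. Replacing the zero initial priorities by smaller positive numbers leaves this part of the run unchanged. So both lower bounds hold under their assumption.

Theorem 3 also holds for independent initial priorities that are uniform on $[0,1]$, at accuracy $1/(4n^2)$ and with probability at least $23/24-1/n$. Make $\sigma$ the last state of a four-state relay, in which the first state has the constant form $1$ and each other state reads the previous one. Give the relay the values $g=0,1,2,3$, and add $3$ to $g$ elsewhere. Then multiply every cost $1-R(s,a)$ by $n^{-2}$, so that all tokens are at most $n^{-2}$.

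With probability at least $1-1/n$, all initial priorities exceed $n^{-2}$. The first $n$ backups then visit the states in order of initial priority. This sweep changes $\sigma$ only if the four relay states are visited in order, and their priorities are so ordered with probability $1/24$. Otherwise the sweep leaves a single relay state with nonzero error and priority. The change then reaches $\sigma$, and the run continues as in Section 4.3, scaled by $n^{-2}$.
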